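\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Mixed Regime of Linear Networks Is Almost a Mirror Flow:\\
Low-Rank Recovery from a Near-Optimal Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on an overparametrized linear network can recover a $d\times d$ matrix of rank $r$ from few linear measurements, without regularization. Existing guarantees need $r^2d$ measurements times a power of the condition number, although $rd$ suffice for convex methods. We close this gap up to logarithmic factors. A shallow linear network with small i.i.d.\ Gaussian weights recovers every rank-$r$ matrix from $rd\operatorname{polylog}(d)$ Gaussian measurements, whatever its condition number, and reaches the minimax error under noise up to one logarithm. Without noise, early stopping is unnecessary, and we locate the initialization scale at which recovery breaks down. The proof rests on a structural property of the mixed lazy/active dynamics: for every cost, it is a mirror flow plus a positive correction of only logarithmic size. The same property shows that the network optimizes any smooth convex cost in a time that is polylogarithmic in both the dimension and the initialization scale.
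\end{abstract}

\section{Introduction}

A wide linear network $A=W_2W_1$ can represent every matrix, so it can fit a small dataset in many ways. In the lazy regime \cite{jacot,chizat} it behaves like a linear model and has no preference for low rank. With a smaller initialization it tends to find low-rank solutions that generalize \cite{gunasekar}. This is the simplest instance of implicit regularization by feature learning, and the basic question about it is whether it is as effective as explicit regularization.

Tu, Aranguri and Jacot \cite{tu} showed that a single equation describes both behaviors. For width $w$ and initial variance $\sigma^2$, the singular values of $A$ below the threshold $\lambda=\sigma^2w$ are lazy and those above it are active. They argued that this mixed regime combines reliable convergence with a low-rank bias. They proved this for one task, the denoising of a fully observed matrix of fixed rank, where the network aligns with the target and the singular values decouple.

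No such decoupling is available when there are fewer observations than entries, or when the cost is a general convex function. In this paper we show that none is needed. We follow a matrix entropy instead of the singular vectors, and we find that the lazy threshold is what keeps this entropy under control.

\subsection{Contributions}

Let $S=-\nabla C(A)$ be the negative gradient of the cost, and let $Y=\arsinh(A/\lambda)$, where the function acts on the singular values. We prove that gradient flow satisfies
\begin{equation}\label{eq:intro}
\partial_tY\approx 2S+\cL_YS,
\end{equation}
with an error of order $\sqrt{d/w}$ relative to $S$ at all times (Theorem \ref{thm:mirror}). The first term is a mirror flow. The operator $\cL_Y$ collects every effect of non-commutativity. It is positive, it does not move the singular values, and its norm is at most $4\|Y\|_{op}$, which is logarithmic in $1/\lambda$. This has three consequences.

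\begin{itemize}
\item \textbf{General costs (Theorem \ref{thm:convex}).} For any smooth convex cost, the network competes with every matrix of bounded nuclear norm after a time polylogarithmic in $d$ and $1/\lambda$.
\item \textbf{Recovery (Theorem \ref{thm:recovery}, the main result).} With $\Lambda=\log(3+\|A^*\|_F/\lambda)$, order $rd\Lambda^4$ Gaussian measurements of any rank-$r$ matrix $A^*$ give
\[
\|A(t)-A^*\|_F\lesssim \Lambda\sqrt r/t
\]
until a floor set by the noise and the initialization is reached. Neither the condition number nor any spectral gap enters.
\item \textbf{Phase diagram (Theorem \ref{thm:phase}).} With $n$ noiseless measurements, the network trained to convergence recovers $A^*$ when $\lambda$ is below $(n/d^2)\|A^*\|_F$ by a factor much larger than $\sqrt r\Lambda^3$. Above that value it stays lazy and does not learn.
\end{itemize}

\subsection{Previous Works}

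Nuclear norm minimization recovers a rank-$r$ matrix from order $rd$ Gaussian measurements, which is optimal, and it attains the minimax error under noise \cite{recht,candes}. Gunasekar et al.\ \cite{gunasekar} conjectured that factorized gradient flow from a vanishing initialization minimizes this norm. The conjecture is false in general \cite{razin,lll}, and recovery results have instead come from a direct study of the trajectory.

Li, Ma and Zhang \cite{lmz} gave the first such result, for positive semidefinite targets. It was extended to random initialization \cite{ss}, to asymmetric factorizations like ours \cite{ssx}, and to noisy data \cite{ding}. These analyses need a restricted isometry constant of order $r^{-1/2}$ divided by a power of the condition number, and hence order $r^2d$ measurements or more. For wide networks they hold over a finite time window. St\"oger and Zhu \cite{sz} obtained a linear dependence on $r$ for positive semidefinite targets. They use a spectral initialization and a width equal to the true rank, so low rank is imposed by the architecture, and their bound depends on the condition number. To our knowledge, no bound linear in $r$ was known for an overparametrized shallow network with random initialization.

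The mixed dynamics are due to \cite{tu}; see also \cite{kunin} for special initializations. Imbalance between the layers is known to force convergence \cite{min}. Most recently, Zhang and Peyr\'e \cite{zp} proved exponential convergence for all smooth Polyak--\L{}ojasiewicz costs. Their rate is proportional to $\lambda$, so the guaranteed training time grows like $1/\lambda$ in the active regime.

Our potential is the hyperbolic entropy of \cite{ghai}. It describes diagonal networks exactly \cite{woodworth}, and it appears in the evolution of the singular values of shallow linear networks \cite{varre}. Wu and Rebeschini \cite{wu} proved recovery guarantees for mirror descent with this potential. That is a different algorithm from gradient descent on the factors unless the measurements commute. The contribution here is to identify the difference between the two and to control it. For this we use the classical method of bounding Schur multipliers by Fourier transforms \cite{bhatia}.

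\subsection{Setup}

The network is $A=W_2W_1$ with $W_1\in\R^{w\times d}$ and $W_2\in\R^{d\times w}$. The cost $C:\R^{d\times d}\to\R$ is twice continuously differentiable and bounded below, and $\cE_0=C(A(0))-\inf C$. Gradient flow is
\[
\partial_tW_1=W_2^TS,\qquad \partial_tW_2=SW_1^T,\qquad S=-\nabla C(A).
\]
It exists for all times, since the weights move by at most $\sqrt{t\cE_0}$ in time $t$. The weights start as i.i.d.\ $\mathcal N(0,\sigma^2)$ variables. We set
\[
\lambda=\sigma^2w,\qquad Z=\begin{pmatrix}W_2\\W_1^T\end{pmatrix},\qquad \eta=\big\|\lambda^{-1}Z(0)Z(0)^T-I\big\|_{op}.
\]
The symbol $\lesssim$ hides an absolute constant. For $w\ge d$ we have $\eta\lesssim\sqrt{d/w}$ with probability at least $1-2e^{-d}$. Our first three theorems use the initialization only through $\eta$. We write $\|\cdot\|_*$ for the nuclear norm and $\nrm\cdot$ for an arbitrary unitarily invariant norm.

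In the recovery task we observe $b=\cA A^*+\xi\in\R^n$, where $\cA$ is linear, $A^*$ has rank at most $r$, and $\xi$ is an arbitrary noise vector. The cost is $C(A)=\frac12\|\cA A-b\|^2$, and the noise level is $\nu=\|\cA^T\xi\|_{op}$, where $\cA^T$ is the adjoint. We say that $\cA$ satisfies $\mathrm{RIP}(j,\delta)$ if
\[
\big|\|\cA M\|^2-\|M\|_F^2\big|\le\delta\|M\|_F^2\quad\text{whenever }\operatorname{rank}M\le j.
\]
We call $\cA$ Gaussian if its $n\times d^2$ entries are i.i.d.\ $\mathcal N(0,1/n)$ and independent of the weights. In that case order $jd/\delta^2$ measurements give $\mathrm{RIP}(j,\delta)$ with high probability.

\subsection{Mixed Dynamics and Mirror Flow}

With $C_1=W_1^TW_1$ and $C_2=W_2W_2^T$ we have $\partial_tA=C_2S+SC_1$. The mixed dynamics of \cite{tu} replace these two matrices by
\[
\hat C_1=\sqrt{A^TA+\lambda^2I},\qquad \hat C_2=\sqrt{AA^T+\lambda^2I}.
\]
For a singular value decomposition $A=U\diag(s_i)V^T$, define
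\[
Y=U\diag\big(\arsinh(s_i/\lambda)\big)V^T,\qquad
\Psi(A)=\sum_i\Big(s_i\arsinh(s_i/\lambda)-\sqrt{s_i^2+\lambda^2}\Big).
\]
The function $\Psi$ is convex and $\nabla\Psi(A)=Y$. If $S$ has the same singular vectors as $A$, the mixed dynamics reduce to the mirror flow $\partial_tY=2S$. In general $S$ also rotates the singular vectors, and it does so faster than the mirror flow would.

\section{Mixed Dynamics in Mirror Coordinates}

The next theorem measures this extra rotation and makes \eqref{eq:intro} precise.

\begin{thm}\label{thm:mirror}
If $\eta<1$, then for every cost and all $t\ge0$,
\begin{equation}\label{eq:sharp}
\|C_1-\hat C_1\|_{op},\ \|C_2-\hat C_2\|_{op}\le\eta\lambda .
\end{equation}
Moreover, for every unitarily invariant norm,
\begin{equation}\label{eq:mirror}
\partial_tY=2S+\cL_YS+F,\qquad \nrm F\le2\eta\nrm S,
\end{equation}
where the linear operator $\cL_Y$ on $\R^{d\times d}$ has the following properties.
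\begin{enumerate}
\item[(i)] It is self-adjoint and positive semidefinite, and $\cL_Y(UDV^T)=0$ for every diagonal $D$.
\item[(ii)] $\nrm{\cL_YM}\le4\|Y\|_{op}\nrm M$ for all $M$.
\item[(iii)] $\ip G{\cL_YM}\ge0$ whenever $G$ is a subgradient of $\nrm\cdot$ at $M$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof (sketch; see Appendix \ref{app:mirror})]
The nonzero eigenvalues of the invariant $W_2^TW_2-W_1W_1^T$ lie within $\eta\lambda$ of $\pm\lambda$. We deform them to $\pm\lambda$ while keeping $A$ fixed, and show that $C_1,C_2$ move no faster than they do. In mirror coordinates the mixed dynamics multiply the entries of $S$ by $x\coth(x/2)$, where $x$ is a sum or difference of singular values of $Y$. The partial fraction expansion of this function writes $\cL_Y$ as a sum of terms of the form ``identity minus an average of rotations'', which gives (i)--(iii).
\end{proof}

Theorem 1 of \cite{tu} bounds the left side of \eqref{eq:sharp} by $\min\{O(\lambda),O(\sqrt{d/w}\|C_1\|_{op})\}$. That bound becomes as large as the threshold once some singular value has grown. The bound \eqref{eq:sharp} stays small compared with $\lambda$, so the lazy directions are described accurately at all times.

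\subsection{General Convex Costs}

Property (iii) says that the correction never slows the growth of $Y$ along the leading directions of the gradient. Since $Y$ has only logarithmic size, a large gradient cannot persist for long.

\begin{thm}\label{thm:convex}
Let $\eta\le\frac12$, and let $C$ be convex with $\ip M{\nabla^2C(A)M}\le L\|M\|_*^2$ for all $A,M$. Put $\Gamma_t=\log(2d)\log(3+t\cE_0/\lambda)$. Then for all $t>0$,
\[
\int_0^t\|\nabla C(A(s))\|_{op}^3\,ds\lesssim\Gamma_t^2L\cE_0,
\]
and for every matrix $\bar A$,
\[
C(A(t))-C(\bar A)\lesssim\|\bar A\|_*\Big(\frac{\Gamma_t^2L\cE_0}{t}\Big)^{1/3}+\frac{\eta\lambda d}{t}.
\]
\end{thm}

The smoothness assumption is weaker than the usual one in Frobenius norm. As $\lambda\to0$, the time needed for a given accuracy grows like $\log^2(1/\lambda)$ at most, no matter how many saddles the trajectory visits. No noise has to be injected to escape them.

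\subsection{Low-Rank Recovery}

\begin{thm}\label{thm:recovery}
There is an absolute constant $c_0>0$ such that the following holds. Let $A^*$ have rank at most $r$, and set
\[
\Lambda=\log\big(3+\|A^*\|_F/\lambda\big),\qquad\delta=c_0/\Lambda,\qquad k=\lceil r/\delta^2\rceil .
\]
Assume that $k\le d$, that $\cA$ satisfies $\mathrm{RIP}(4k,\delta)$, and that $\eta\le\delta/3$. Then gradient flow satisfies
\[
\|A(t)-A^*\|_F\lesssim\frac{\Lambda\sqrt r}{t}\qquad\text{for all }\ 0<t\le T:=\min\Big\{\frac{c_0}{\nu},\frac{r}{4\lambda d}\Big\}.
\]
The same bound holds for the $j$-th iterate of gradient descent, with $t=jh$, if the step size satisfies $h\le c_0\delta\lambda\, d^{-2}(\lambda+T\cE_0+\sqrt{\cE_0})^{-2}$.
\end{thm}

\begin{proof}[Proof (sketch; see Appendix \ref{app:recovery})]
Let $\Delta=A^*-A$. Ignoring the noise and the term $F$, write $S=\Delta+E$, where $E$ is the sampling error. The Bregman divergence $B$ of $\Psi$ between $A^*$ and $A$ satisfies
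\[
\partial_tB=-2\|\cA\Delta\|^2-\ip{\Delta}{\cL_Y\Delta}-\ip{\cL_Y\Delta}{E}.
\]
The second term has the right sign. The third is of order $\Lambda\delta\|\Delta\|_F^2$ as long as at most $k$ singular values are active, so it is absorbed by the first. This gives the rate $1/t$. In turn, the correction does not move the singular values of $Y$, and the integrated error is too small to activate $k$ of them.
\end{proof}

For Gaussian measurements, the assumptions on $\cA$ and $\eta$ hold with high probability once $n$ and $w$ are large multiples of $rd\Lambda^4$ and $d\Lambda^2$. Two cases are worth spelling out.
\begin{enumerate}
\item \textbf{No noise.} The choice $\lambda=(\epsilon/d)^2\|A^*\|_F$ gives relative error $O(\epsilon)$ at time $T$ from order $rd\log^4(d/\epsilon)$ measurements. The algorithm does not use the rank to constrain the network.
\item \textbf{Gaussian noise.} If $\xi\sim\mathcal N(0,\varsigma^2I/n)$, then $\nu$ is of order $\varsigma\sqrt{d/n}$. For $\lambda\le r\nu/d$, the error at time $T$ is $O(\Lambda\varsigma\sqrt{rd/n})$. This is the minimax rate \cite{candes} up to the factor $\Lambda$.
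\end{enumerate}

\subsection{Phase Diagram for Matrix Sensing}

We now let training run forever and ask how large the initialization can be.

\begin{thm}\label{thm:phase}
There are absolute constants $K,c>0$ such that the following holds. Fix $A^*$ of rank at most $r$, let $\cA$ be Gaussian and $\xi=0$, and assume $Krd\Lambda^6\le n\le d^2/4$ and $w\ge n$. With probability at least $1-Ke^{-cd}$, gradient flow converges to a matrix with zero training loss, and the following hold.
\begin{itemize}
\item \textbf{Active.} For all $t>0$,
\[
\|A(t)-A^*\|_F\lesssim\frac{\Lambda\sqrt r}{t}+\Lambda^3\sqrt r\,\frac{\lambda d^2}{n}.
\]
\item \textbf{Lazy.} If $\lambda d^2/n\ge\|A^*\|_F$, then for all $t$,
\[
\|A(t)-A(0)\|_F\lesssim\frac{\sqrt n}{d}\,\|A(0)-A^*\|_F .
\]
\end{itemize}
\end{thm}

To compare with \cite{tu}, take $\|A^*\|_F$ of order $d$, $r=d^{o(1)}$, $w=d^{\gamma_w}$ and $\sigma^2=d^{\gamma_{\sigma^2}}$. Let $n=d^{\gamma_n}$ with $1<\gamma_n<2$ and $\gamma_w\ge\gamma_n$. If
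\[
\gamma_{\sigma^2}+\gamma_w<\gamma_n-1,
\]
the relative error of the final interpolator tends to zero. If the inequality is reversed, training removes only a vanishing fraction of the initial error. As $\gamma_n\to2$ this boundary becomes the line $\gamma_{\sigma^2}+\gamma_w=1$ found in \cite{tu} for full observations.

\begin{rem}
With few samples, it is not enough for the singular values of the target to exceed $\lambda$. The lazy part of the network fits the training set at rate $\lambda d^2/n$, and the signal has to become active before this happens.
\end{rem}

\section{Conclusion}

In mirror coordinates, the mixed dynamics differ from a mirror flow by a positive operator of logarithmic size. As a result, the implicit regularization of a shallow linear network matches nuclear norm regularization for matrix sensing, in sample size and in statistical error, up to logarithmic factors.

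We have not removed these factors, and for bounded rank and condition number the earlier sample bounds \cite{ss,ssx} are smaller. Our step size is inverse polynomial rather than constant, and our networks are wider than $d$. Matrix completion does not satisfy the restricted isometry property and is not covered by Theorem \ref{thm:recovery}. Since Theorem \ref{thm:mirror} holds for every cost, it offers a starting point for that problem.

\newpage
\appendix
\noindent The appendix contains the complete proofs.
\begin{itemize}
\item Appendix \ref{app:prelim} fixes notation and proves two matrix inequalities.
\item Appendix \ref{app:mirror} proves Theorem \ref{thm:mirror} and records two of its consequences.
\item Appendix \ref{app:convex} proves Theorem \ref{thm:convex}.
\item Appendix \ref{app:recovery} proves Theorem \ref{thm:recovery}, for gradient flow and then for gradient descent.
\item Appendix \ref{app:phase} proves Theorem \ref{thm:phase}.
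\end{itemize}

\section{Preliminaries}\label{app:prelim}

\subsection{Convention and Notation}

\textbf{Norms.} The singular values of $M$ are $s_1(M)\ge s_2(M)\ge\cdots$, extended by zeros. We write $M_{\le j}$ for the singular value decomposition truncated at rank $j$, and $M_{>j}=M-M_{\le j}$. We use the unitarily invariant norms
\[
\|M\|_{(j)}=\|M_{\le j}\|_*,\qquad
\|M\|_{[j]}=\|M_{\le j}\|_F=\max\{\ip PM:\operatorname{rank}P\le j,\ \|P\|_F=1\}.
\]
Splitting $M=M_{\le j}+M_{>j}$ and using $\|M_{>j}\|_{op}\le\|M\|_{[j]}/\sqrt j$ gives
\begin{equation}\label{eq:holder}
|\ip PM|\le\big(\|P\|_F+\|P\|_*/\sqrt j\big)\|M\|_{[j]}\quad\text{for all }P.
\end{equation}

\noindent\textbf{Dilations.} A bold letter denotes the symmetric dilation $\mathbf M=\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$. With $J=\diag(I,-I)$, the dilations are exactly the real symmetric matrices satisfying $J\mathbf MJ=-\mathbf M$. The singular values of $\mathbf M$ are those of $M$, each repeated twice. By Ky Fan's dominance theorem, an inequality between two dilations that holds for all unitarily invariant norms passes to their blocks. As functions of symmetric matrices,
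\[
\mathbf A=\lambda\sinh\mathbf Y,\qquad \diag(\hat C_2,\hat C_1)=\sqrt{\mathbf A^2+\lambda^2I}=\lambda\cosh\mathbf Y .
\]

\noindent\textbf{Gaussian matrices.} We use two standard facts \cite[Chapters 7 and 9]{vershynin}.
\begin{enumerate}
\item[(G1)] For $p\le q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt p+u$ of $\sqrt q$ with probability at least $1-2e^{-u^2/2}$. This gives the bound $\eta\lesssim\sqrt{d/w}$.
\item[(G2)] For an absolute constant $K_0$ and $\delta\in(0,1)$, a Gaussian $\cA$ with $n\ge K_0jd/\delta^2$ satisfies $\mathrm{RIP}(j,\delta)$ with probability at least $1-2e^{-jd}$. This is the matrix deviation inequality applied to the unit matrices of rank at most $j$, whose Gaussian width is at most $2\sqrt{jd}$.
\end{enumerate}

\subsection{Matrix Inequalities}

\begin{lemma}\label{lem:pair}
Let $X_+,X_-$ be positive definite, and suppose that the square roots of the eigenvalues of $X_+X_-$ lie within $\epsilon$ of $\lambda$. Then
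\[
\Big\|\frac{X_++X_-}2-\sqrt{\Big(\frac{X_+-X_-}2\Big)^2+\lambda^2I}\Big\|_{op}\le\epsilon .
\]
\end{lemma}

\begin{proof}
Let $D_0=(X_+^{1/2}X_-X_+^{1/2})^{1/2}$ and $\Phi_0=X_+^{1/2}D_0^{-1/2}$. Put $H=\lambda I-D_0$, so that $\|H\|_{op}\le\epsilon$, and $D_s=D_0+sH\succ0$ for $s\in[0,1]$. We will choose a path $\Phi_s$ and set
\[
X_+(s)=\Phi_sD_s\Phi_s^T,\qquad X_-(s)=\Phi_s^{-T}D_s\Phi_s^{-1}.
\]
At $s=0$ these are the given matrices. If $\partial_s\Phi=\Phi Q$ with $Q$ symmetric, and $M=QD_s+D_sQ$, then
\[
\partial_sX_+=\Phi(H+M)\Phi^T,\qquad\partial_sX_-=\Phi^{-T}(H-M)\Phi^{-1}.
\]
The two derivatives agree exactly when $G(H+M)G=H-M$, where $G=\Phi^T\Phi$. This linear equation has a unique symmetric solution $M$, which determines $Q$. Both depend smoothly on $(s,\Phi)$, so we obtain a differential equation for $\Phi$ along which $X_+-X_-$ is constant.

Write a singular value decomposition $\Phi=O_1\diag(e^{x_j})O_2^T$, and express $H$ and $M$ in the basis $O_2$. Then $M_{jl}=-\tanh(x_j+x_l)H_{jl}$, and therefore
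\[
(O_1^T\partial_sX_\pm O_1)_{jl}=\frac{H_{jl}}{\cosh(x_j+x_l)}=\int_\R e^{iux_j}H_{jl}e^{iux_l}\,\frac{du}{2\cosh(\pi u/2)}.
\]
The last measure has mass one, so $\|\partial_sX_\pm\|_{op}\le\epsilon$. In particular $X_\pm(s)$ stay bounded. Hence so do $\Phi_s$ and $\Phi_s^{-1}$, and the path exists up to $s=1$.

At $s=1$ we have $X_-=\lambda^2X_+^{-1}$, so the expression in the lemma vanishes. Along the path its first term has moved by at most $\epsilon$ and its second term has not moved.
\end{proof}

\begin{lemma}\label{lem:diff}
The differential $dY$ of the map $A\mapsto Y$ satisfies
\[
\nrm{dY[M]}\le\nrm M/\lambda,\qquad dY[\hat C_2M+M\hat C_1]=2M+\cL_YM,
\]
where $\cL_Y$ has properties (i)--(iii) of Theorem \ref{thm:mirror}.
\end{lemma}

\begin{proof}
We work with dilations. In an eigenbasis of $\mathbf A$, the differential of $f(\mathbf A)=\arsinh(\mathbf A/\lambda)$ multiplies each entry by a divided difference of $f$ (the Daleckii--Krein formula). The function $\lambda f'(x)=(1+x^2/\lambda^2)^{-1/2}$ is a mixture of Gaussian functions, so it is the Fourier transform of a probability measure $\mu$. Hence
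\[
d\mathbf Y[\mathbf M]=\frac1\lambda\int\!\!\int_0^1e^{isu\mathbf A}\,\mathbf M\,e^{i(1-s)u\mathbf A}\,ds\,d\mu(u),
\]
which proves the first claim.

The dilation of $\hat C_2M+M\hat C_1$ is $\lambda(\cosh\mathbf Y\,\mathbf M+\mathbf M\cosh\mathbf Y)$. If $z_j$ are the eigenvalues of $\mathbf Y$, its image under $d\mathbf Y$ is obtained by multiplying $\mathbf M_{jl}$ by
\[
(z_j-z_l)\frac{\cosh z_j+\cosh z_l}{\sinh z_j-\sinh z_l}=x\coth\frac x2=2+4\sum_{m\ge1}\frac{x^2}{x^2+4\pi^2m^2},\qquad x=z_j-z_l,
\]
with the value $2$ at $x=0$. Let $\tau_m$ have density $\pi m\,e^{-2\pi m|\tau|}$. The $m$-th fraction equals $1-\mathbb Ee^{i\tau_mx}$. So the second claim holds with
\[
\cL_Y=4\sum_{m\ge1}(I-T_m),\qquad T_m\mathbf M=\mathbb E\big[e^{i\tau_m\mathbf Y}\mathbf Me^{-i\tau_m\mathbf Y}\big].
\]
Since $\tau_m$ is symmetric and $J\mathbf YJ=-\mathbf Y$, the operator $T_m$ maps dilations to dilations, and so acts on $\R^{d\times d}$. It is self-adjoint and contracts every unitarily invariant norm. It fixes $UDV^T$, whose dilation commutes with $\mathbf Y$. This proves (i). A subgradient $G$ at $M$ satisfies $\ip G{T_mM}\le\nrm M=\ip GM$, which proves (iii).

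For (ii), expand $T_m$ to second order in $\tau_m$. We have $\mathbb E\tau_m=0$, $\mathbb E\tau_m^2=1/(2\pi^2m^2)$ and $\nrm{[\mathbf Y,[\mathbf Y,\mathbf M]]}\le4\|Y\|_{op}^2\nrm{\mathbf M}$. Thus $I-T_m$ has norm at most $\min\{2,\|Y\|_{op}^2/(\pi m)^2\}$. Comparing the sum over $m$ with an integral bounds the norm of $\cL_Y$ by $\frac{8\sqrt2}{\pi}\|Y\|_{op}\le4\|Y\|_{op}$.
\end{proof}

\section{Proof of Theorem \ref{thm:mirror}}\label{app:mirror}

Gradient flow reads $\partial_tZ=\mathbf SZ$. Since $\mathbf SJ+J\mathbf S=0$, the matrix $Z^TJZ=W_2^TW_2-W_1W_1^T$ is constant. Its nonzero eigenvalues are those of $XJ$, where
\[
X=ZZ^T=\diag(C_2,C_1)+\mathbf A .
\]
At time zero, $XJ$ is similar to the symmetric matrix $X^{1/2}JX^{1/2}$, whose singular values lie within $\eta\lambda$ of $\lambda$. So at all times $X$ is invertible, and the $2d$ eigenvalues of $XJ$ are real with modulus within $\eta\lambda$ of $\lambda$.

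Apply Lemma \ref{lem:pair} to $X_+=X$ and $X_-=JXJ$. Their product is $(XJ)^2$, their half-sum is $\diag(C_2,C_1)$, and their half-difference is $\mathbf A$. This gives \eqref{eq:sharp}. It follows that
\begin{equation}\label{eq:mixed}
\nrm{\partial_tA-\hat C_2S-S\hat C_1}\le2\eta\lambda\nrm S
\end{equation}
for every unitarily invariant norm, and Lemma \ref{lem:diff} turns this into \eqref{eq:mirror}. \qed

\medskip
The recovery proof will use only the following property, which gradient descent also has.

\begin{definition}
For $\eta\le\frac12$, an \emph{$\eta$-mixed trajectory} is a locally Lipschitz curve $A(t)$ with $\|A(0)\|_{op}\le\eta\lambda$ that satisfies \eqref{eq:mixed}, and hence \eqref{eq:mirror}, for almost every $t$.
\end{definition}

\begin{lemma}\label{lem:growth}
Along an $\eta$-mixed trajectory, the following hold for almost every $t$.
\begin{enumerate}
\item[(a)] $\partial_tC(A)\le-\lambda\|S\|_F^2$.
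\item[(b)] $\partial_t\|Y\|_F\le3\|S\|_F$, and with $G=\sum_{i\le j}u_iv_i^T$ formed from the leading singular vectors of $A$,
\[
\partial_t\|Y\|_{(j)}=\ip G{2S+F}\le3\sqrt j\,\|S\|_{[j]} .
\]
\end{enumerate}
Moreover, if $s_j(Y)\le1$, then $\|A_{>j}\|_F\le2\lambda\|Y\|_F$.
\end{lemma}

\begin{proof}
Since $\hat C_1,\hat C_2\succeq\lambda I$, \eqref{eq:mixed} gives $\ip S{\partial_tA}\ge2(1-\eta)\lambda\|S\|_F^2$, which is (a). For (b), fix a time $t$ at which the derivatives exist. The function $s\mapsto\|Y(s)\|_{(j)}-\ip{G(t)}{Y(s)}$ is nonnegative and vanishes at $t$, so $\partial_t\|Y\|_{(j)}=\ip G{\partial_tY}$. The term $\ip G{\cL_YS}$ is zero by (i). The Frobenius norm is treated in the same way, using $\cL_YY=0$. The last claim follows from $\sinh y\le2y$ on $[0,1]$.
\end{proof}

\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}

Fix $t$, and let dots denote derivatives on $[0,t]$. Let $\|\cdot\|_p$ be the Schatten norm with $p=2+\log d$, so that $\|\cdot\|_{op}\le\|\cdot\|_p\le e\|\cdot\|_{op}$, and let $q$ be the conjugate exponent. Define
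\[
g=\|S\|_p,\qquad v=\|\dot S\|_p,\qquad P=\|\mathbf SZ\|_F^2,\qquad\Gamma=1+p\sup_{[0,t]}\|Y\|_p .
\]
We may assume $g>0$, since otherwise the flow is stationary. The cost decreases at rate $P$, so $\int P\le\cE_0$. Smoothness gives $g^2\lesssim L\cE_0$. From $\|Z-Z(0)\|_F^2\le t\cE_0$ we get $\|A\|_{op}\lesssim\lambda+t\cE_0$, and so $\Gamma\lesssim\Gamma_t$.

\medskip\noindent\textbf{A slowly varying gradient makes $Y$ grow.}
Let $\rho$ be the gradient of $\frac12\|\cdot\|_p^2$ at $S$, so that $\|\rho\|_q=g$ and $\ip\rho S=g^2$. By \cite{bcl}, this gradient is $(p-1)$-Lipschitz from $\|\cdot\|_p$ to $\|\cdot\|_q$. Hence the derivative of $g\rho$ has $q$-norm at most $pgv$. By \eqref{eq:mirror} and (iii), $\ip\rho{\dot Y}\ge(2-2\eta)g^2\ge g^2$. Therefore, almost everywhere,
\begin{equation}\label{eq:c1}
\frac d{ds}\ip{g\rho}{Y}\ge g^3-\Gamma gv .
\end{equation}

\noindent\textbf{A quickly varying gradient lowers the cost.}
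We have $\dot S=-\nabla^2C\,\dot A$. The Cauchy--Schwarz inequality for the form $\nabla^2C$ gives $\|\dot S\|_{op}^2\le-L\ip{\dot S}{\dot A}$. Thus
\[
\dot P=2\ip{\dot S}{\dot A}+2\ip{\mathbf S^2Z}{\mathbf SZ}\le-\frac{v^2}{4L}+2gP .
\]
Let $\beta=3(\Gamma+2)^2$ and $u=(g^3+\beta LP)^{1/3}\ge g$. Then
\begin{equation}\label{eq:c2}
\frac d{ds}u^2\le2gv-\frac{\beta v^2}{6u}+\frac43\beta LP .
\end{equation}

\noindent\textbf{Conclusion.}
By the arithmetic--geometric mean inequality, $(\Gamma+2)gv\le\beta v^2/(6u)+u^3/2$. Subtracting \eqref{eq:c1} from \eqref{eq:c2} gives
\[
\frac d{ds}\big(u^2-\ip{g\rho}Y\big)\le-\tfrac12g^3+2\beta LP .
\]
Let $s_0$ be the first time at which $\beta LP\le g^3$, or $s_0=t$ if there is none. Then $\int_0^{s_0}g^3\le\beta L\cE_0$. If $s_0<t$, then $u(s_0)^2\lesssim g(s_0)^2\lesssim L\cE_0$. Since also $|\ip{g\rho}Y|\le\Gamma g^2$, integration over $[s_0,t]$ gives $\int_{s_0}^tg^3\lesssim\Gamma^2L\cE_0$. This proves the first claim.

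By convexity, $C(A)-C(\bar A)\le\|S\|_{op}\|\bar A\|_*-\ip SA$. Moreover $4\ip SA$ is the derivative of $\tr X$. We have $\tr X(0)\le2d(1+\eta)\lambda$, and \eqref{eq:sharp} gives $\tr X(t)\ge2d(1-\eta)\lambda$. As the cost is nonincreasing,
\[
t\big(C(A(t))-C(\bar A)\big)\le\|\bar A\|_*\int_0^t\|S\|_{op}\,ds+\eta\lambda d .
\]
H\"older's inequality and the first claim finish the proof. \qed

\section{Proof of Theorem \ref{thm:recovery}}\label{app:recovery}

We keep the notation $\Lambda,\delta,k$ of the theorem, and write
\[
\Delta=A^*-A,\qquad e=\|\Delta\|_F,\qquad R=\|\cA\Delta\|,\qquad a=\|A^*\|_F,\qquad N=\cA^T\xi .
\]
Then $S=\cA^T\cA\Delta+N$. Note that $\sqrt r\le\delta\sqrt k$ and $\Lambda\delta=c_0$. In the proofs of this section, the constants hidden in $\lesssim$ do not depend on $c_0$, which is taken small enough compared with them.

\subsection{Recovery Along Mixed Trajectories}

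\begin{proposition}\label{prop:main}
Let $k\le d$, let $\cA$ satisfy $\mathrm{RIP}(4k,\delta)$, and let $A(t)$ be an $\eta$-mixed trajectory on an interval $[0,T]$, with $\eta\le\delta$. Set
\[
\kappa=\max\big\{1,\ \|\cA\|^2,\ (\eta+\nu T)^2d/k\big\},
\]
and assume that $\nu T\le c_0$ and $\lambda\kappa T\le\delta^2$. Then
\[
e(t)+R(t)\lesssim\frac{\sqrt k}t\quad\text{for }0<t\le T,\qquad\text{and}\qquad\int_0^TR\,dt\lesssim\sqrt k\,\Lambda .
\]
\end{proposition}

\begin{proof}
Let $\epsilon=\sqrt k/T$. The assumptions give
\begin{equation}\label{eq:facts}
\nu\sqrt k\le c_0\epsilon,\qquad\nu\sqrt d\le\sqrt\kappa\,\epsilon,\qquad\eta\sqrt d\le\sqrt{\kappa k},\qquad\lambda\kappa\sqrt k\le\delta^2\epsilon .
\end{equation}
Let $[0,t_1]\subset[0,T]$ be the largest initial interval on which
\begin{equation}\label{eq:boot}
s_k(Y)\le1\qquad\text{and}\qquad\|Y\|_F\le\frac{\sqrt{\kappa k}}{2\delta}.
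\end{equation}
Both inequalities are strict at time zero, because $\|Y(0)\|_{op}\le\eta$. We prove the conclusions on $[0,t_1]$. We then show that \eqref{eq:boot} is strict at $t_1$, which forces $t_1=T$.

\medskip\noindent\textbf{Step 1: the lazy part is harmless.}
By Lemma \ref{lem:growth}, $\|A_{>k}\|_F\le\lambda\sqrt{\kappa k}/\delta$. With \eqref{eq:facts} this gives
\begin{equation}\label{eq:tail}
\sqrt\kappa\,\|A_{>k}\|_F\le\delta\epsilon,\qquad\|A_{>k}\|_F^2/\lambda\le\sqrt k\,\epsilon .
\end{equation}
The matrix $H=A^*-A_{\le k}=\Delta+A_{>k}$ has rank at most $2k$, and $\|H\|_F\le e+\delta\epsilon$. By polarization, the isometry property gives $|\ip P{\cA^T\cA H-H}|\le\delta\|P\|_F\|H\|_F$ whenever $\operatorname{rank}P\le2k$. Define the sampling error
\[
E=\cA^T\cA\Delta-\Delta=(\cA^T\cA H-H)-\cA^T\cA A_{>k}+A_{>k},
\]
so that $S=\Delta+E+N$. Since $\|\cA A_{>k}\|\le\delta\epsilon$, we obtain
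\begin{equation}\label{eq:rip}
|R-e|\lesssim\delta(e+\epsilon),\qquad\|E\|_{[k]}\lesssim\delta(e+\epsilon).
\end{equation}
Using \eqref{eq:facts} and \eqref{eq:tail}, we also have
\begin{align}
\|S\|_{[2k]}&\le2R+\sqrt{2k}\,\nu\lesssim e+\epsilon,\label{eq:S1}\\
\|S\|_F&\le\sqrt\kappa R+\sqrt d\,\nu\lesssim\sqrt\kappa\,(e+\epsilon),\label{eq:S2}\\
|\ip N\Delta|&\le\nu\sqrt{2k}\,\|H\|_F+\nu\sqrt d\,\|A_{>k}\|_F\lesssim c_0\,\epsilon(e+\epsilon).\label{eq:N}
\end{align}
The quantity $2C(A)-\|\xi\|^2=R^2+2\ip N\Delta$ is nonincreasing by Lemma \ref{lem:growth}(a). By \eqref{eq:rip} and \eqref{eq:N}, it follows that
\begin{equation}\label{eq:mono}
e(t)\lesssim e(s)+\epsilon\qquad\text{for }s\le t\le t_1 .
\end{equation}
In particular $e\lesssim a+\epsilon$, because $\|A(0)\|_F\le\lambda\eta\sqrt d\le\epsilon$.

If $a\le\epsilon$, this already gives $e(t)\lesssim\sqrt k/t$, and we go directly to Step 4. In Steps 2 and 3 we assume $a>\epsilon$. Then $\|A\|_{op}\lesssim a$, so $Y$ and $Y^*=\nabla\Psi(A^*)$ both have operator norm $\lesssim\Lambda$.

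\medskip\noindent\textbf{Step 2: the entropy decreases.}
Let $B=\Psi(A^*)-\Psi(A)-\ip Y\Delta$, which is nonnegative by convexity. By \eqref{eq:mirror},
\[
\partial_tB=-\ip\Delta{\partial_tY}=-2R^2-2\ip N\Delta-\ip{\cL_Y\Delta}\Delta-\ip{\cL_Y\Delta}{E+N}-\ip\Delta F .
\]
The third term is nonpositive by (i). To bound the fourth, note that $\|A_{>r}\|_F\le e$ by the Eckart--Young theorem. So $A^*-A_{\le r}$ has rank at most $2r$ and Frobenius norm at most $2e$, whence
\begin{equation}\label{eq:nuc}
\|A^*-A_{\le r}\|_*\le3\sqrt r\,e .
\end{equation}
By (i), $\cL_Y\Delta=\cL_Y(A^*-A_{\le r})$. Property (ii) then gives
\[
\|\cL_Y\Delta\|_F\lesssim\Lambda e,\qquad\|\cL_Y\Delta\|_*\lesssim\Lambda\sqrt r\,e\le c_0\sqrt k\,e .
\]
With \eqref{eq:holder}, \eqref{eq:facts} and \eqref{eq:rip}, we get
\[
|\ip{\cL_Y\Delta}{E+N}|\lesssim\Lambda e\cdot\delta(e+\epsilon)+c_0\sqrt k\,e\,\nu\lesssim c_0(e+\epsilon)^2 .
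\]
For the last term, \eqref{eq:tail}, \eqref{eq:S1} and \eqref{eq:S2} give
\[
|\ip\Delta F|\le2\eta\big(\|H\|_F\|S\|_{[2k]}+\|A_{>k}\|_F\|S\|_F\big)\lesssim\delta(e+\epsilon)^2 .
\]
Together with \eqref{eq:rip} and \eqref{eq:N}, this shows that $\partial_tB\le-2e^2+O(c_0)(e+\epsilon)^2$. For small $c_0$ we conclude that
\begin{equation}\label{eq:dB}
\partial_tB\le-e^2+\epsilon^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: the error controls the entropy.}
Convexity gives $\Psi(A^*)-\Psi(A_{\le r})\le\ip{Y^*}{A^*-A_{\le r}}$. Writing $s_i=s_i(A)$, we deduce
\[
B\le\ip{Y^*-Y}{A^*-A_{\le r}}+\sum_{i>r}\Big(\sqrt{s_i^2+\lambda^2}-\lambda\Big).
\]
The first term is $\lesssim\Lambda\sqrt r\,e\le\sqrt k\,e$ by \eqref{eq:nuc}. The indices $r<i\le k$ contribute at most $\sqrt k\|A_{>r}\|_F\le\sqrt k\,e$. The indices $i>k$ contribute at most $\|A_{>k}\|_F^2/(2\lambda)\le\sqrt k\,\epsilon$. Hence $B\lesssim\sqrt k(e+\epsilon)$.

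So \eqref{eq:dB} implies $\partial_tB\le-cB^2/k+2\epsilon^2$ for an absolute constant $c>0$. Comparison with the supersolution $k/(ct)+\epsilon\sqrt{2k/c}$ gives $B(t)\lesssim k/t$ for $t\le t_1$. Integrating \eqref{eq:dB} over $[t/2,t]$ and using $B\ge0$, we find a time $s\in[t/2,t]$ with $e(s)\lesssim\sqrt k/t$. By \eqref{eq:mono}, $e(t)\lesssim\sqrt k/t$.

\medskip\noindent\textbf{Step 4: fewer than $k$ singular values become active.}
In both cases we now have $e(t)\lesssim\min\{a,\sqrt k/t\}+\epsilon$. Since $T\le1/\lambda$,
\begin{equation}\label{eq:int}
\int_0^{t_1}(e+\epsilon)\,dt\lesssim\sqrt k\,\log(3+aT)\le\sqrt k\,\Lambda .
\end{equation}
By Lemma \ref{lem:growth}(b), \eqref{eq:facts} and \eqref{eq:S2},
\[
\|Y(t_1)\|_F\lesssim\eta\sqrt d+\sqrt{\kappa k}\,\Lambda\lesssim c_0\frac{\sqrt{\kappa k}}{\delta}.
\]
Next let $G=\sum_{i\le k}u_iv_i^T$. Since $A^*$ has rank at most $r$,
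\[
\ip G\Delta\le\|A^*\|_{(r)}-\|A\|_{(r)}\le\sqrt r\,e\le\delta\sqrt k\,e .
\]
Also $\ip GN\le k\nu$, and $|\ip GE|+|\ip GF|\lesssim\delta\sqrt k(e+\epsilon)$ by \eqref{eq:rip} and \eqref{eq:S1}. Lemma \ref{lem:growth}(b) and \eqref{eq:int} give
\[
k\,s_k(Y(t_1))\le\|Y(t_1)\|_{(k)}\lesssim k\eta+k\delta\Lambda+k\nu T\lesssim c_0k .
\]
For small $c_0$, both inequalities in \eqref{eq:boot} are therefore strict at $t_1$, and $t_1=T$. The bounds on $R$ follow from \eqref{eq:rip} and \eqref{eq:int}.
\end{proof}

\subsection{Gradient Flow}

Take $T$ as in Theorem \ref{thm:recovery}. Any matrix is a sum of $\lceil d/k\rceil$ orthogonal matrices of rank at most $k$, so $\|\cA\|^2\le(1+\delta)\lceil d/k\rceil$. For every $\eta\le\delta$ we thus have $\kappa\le4d/k$, and
\[
\lambda\kappa T\le r/k\le\delta^2 .
\]
So Proposition \ref{prop:main} applies to every $\delta$-mixed trajectory on $[0,T]$. Gradient flow is one by Theorem \ref{thm:mirror}. Since $\sqrt k\le2\Lambda\sqrt r/c_0$, the bound of Theorem \ref{thm:recovery} follows.

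\subsection{Gradient Descent}

It remains to check that gradient descent gives a $\delta$-mixed trajectory. Let $V(Z)=\mathbf SZ$ be the negative gradient in the weights. Let $Z_{j+1}=Z_j+hV(Z_j)$, and let $Z(t)$ be the piecewise linear interpolation with $Z(jh)=Z_j$. Put $m=\lambda+T\cE_0+\sqrt{\cE_0}$, so that $h\le c_0\delta\lambda/(dm)^2$.

Recall that $\|\cA\|^2\le4d$. On the ball $\|Z-Z_0\|_F\le4\sqrt m$ we have $\|Z\|_{op}\lesssim\sqrt m$, $\|A-A(0)\|_F\lesssim m$ and $\|S\|_F\lesssim dm$. So on this ball $V$ is $O(dm)$-Lipschitz, and a step has length $O(c_0\sqrt m)$. Since $hdm\le c_0$, the descent lemma and induction give, for $jh\le T$,
\[
h\sum_{i\le j}\|V(Z_i)\|_F^2\le2\cE_0,\qquad\|Z_{j+1}-Z_0\|_F^2\le2(T+h)\cE_0\le4m .
\]

Along step $i$, the matrix $Z^TJZ$ changes only at second order, by at most $h^2\|V(Z_i)\|_F^2$ in operator norm. Its total change is at most $2h\cE_0\le\delta\lambda/3$. By Weyl's inequality it keeps $2d$ eigenvalues with modulus within $2\delta\lambda/3$ of $\lambda$, and these are the eigenvalues of $XJ$. As in Appendix \ref{app:mirror}, Lemma \ref{lem:pair} gives $\|C_i-\hat C_i\|_{op}\le2\delta\lambda/3$ for $i=1,2$.

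Finally, during step $j$ we have $\|V(Z_j)-V(Z(t))\|_F\lesssim hdm\|V(Z_j)\|_F$. In particular $\|V(Z_j)\|_F\le2\|V(Z(t))\|_F\lesssim\sqrt m\,\|S(t)\|_F$. Hence
\[
\|\partial_tA-C_2S-SC_1\|_F\lesssim\sqrt m\,\|V(Z_j)-V(Z(t))\|_F\lesssim hdm^2\|S\|_F\le c_0\delta\lambda\|S\|_F/d .
\]
The nuclear norm of this error is therefore $O(c_0\delta\lambda)\|S\|_{op}$, so each of its unitarily invariant norms is $O(c_0\delta\lambda)\nrm S$. Adding the two errors gives \eqref{eq:mixed} with $\delta$ in place of $\eta$. This completes the proof of Theorem \ref{thm:recovery}. \qed

\section{Proof of Theorem \ref{thm:phase}}\label{app:phase}

The constant $c_0$ is now fixed, and we keep the notation of Appendix \ref{app:recovery}. Let $j=\lfloor n/(8K_0d)\rfloor$, taking $K_0\ge1$. For $K$ large we have $r\le k\le j\le d$. By (G1), (G2) and the independence of $\cA$ and $\Delta(0)$, the following hold with probability at least $1-Ke^{-cd}$:
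\begin{itemize}
\item $\eta\lesssim\sqrt{d/n}$, and in particular $\eta\le\delta$;
\item $\cA$ satisfies $\mathrm{RIP}(4k,\delta)$ and $\mathrm{RIP}(2j,\frac12)$;
\item the eigenvalues of $\cA\cA^T$ lie between $d^2/(16n)$ and $4d^2/n$;
\item $R(0)\le2e(0)$.
\end{itemize}
Since $\nu=0$, the number $\kappa$ of Proposition \ref{prop:main} is of order $d^2/n$. We have $\eta\sqrt d\lesssim\sqrt\kappa$, $\|S\|_{[j]}\le2R$, and $\|S\|_F$ is of order $\sqrt\kappa R$. Lemma \ref{lem:growth}(a) shows that $R$ decays exponentially, with
\begin{equation}\label{eq:decay}
\int_t^\infty R\,ds\lesssim\frac{R(t)}{\lambda\kappa}\qquad\text{for all }t\ge0 .
\end{equation}
Thus $S$ is integrable in time. The weights solve $\partial_tZ=\mathbf SZ$, so they converge, and the limit has zero training loss.

\medskip\noindent\textbf{Active bound.}
Apply Proposition \ref{prop:main} with $T=\delta^2/(\lambda\kappa)$. It proves the bound for $t\le T$. Together with \eqref{eq:decay}, it also gives
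\[
R(T)\lesssim\lambda\kappa\sqrt r\,\Lambda^3,\qquad\int_0^\infty R\,dt\lesssim\sqrt r\,\Lambda^3 .
\]
By Lemma \ref{lem:growth}(b), at all times
\[
s_j(Y)\le\eta+O\big(\Lambda^3\sqrt{r/j}\big)\le1,\qquad\|Y\|_F\lesssim\sqrt{\kappa r}\,\Lambda^3,
\]
where the first inequality uses $n\ge Krd\Lambda^6$. Hence $\|A_{>j}\|_F\lesssim\lambda\sqrt{\kappa r}\,\Lambda^3$. Applying $\mathrm{RIP}(2j,\frac12)$ to $A^*-A_{\le j}$, we obtain for $t\ge T$
\[
e(t)\lesssim R(t)+\sqrt\kappa\,\|A_{>j}\|_F\lesssim\lambda\kappa\sqrt r\,\Lambda^3 .
\]

\medskip\noindent\textbf{Lazy bound.}
If $\lambda d^2/n\ge\|A^*\|_F$, then $e(0)\le\|A^*\|_F+\lambda\eta\sqrt d\lesssim\lambda\kappa$. By \eqref{eq:decay},
\[
\int_0^\infty R\,dt\lesssim\frac{e(0)}{\lambda\kappa}\lesssim1 .
\]
Lemma \ref{lem:growth}(b), applied to the operator norm, gives $\|Y\|_{op}\lesssim1$ at all times. So $\|A\|_{op}\lesssim\lambda$, and \eqref{eq:sharp} gives $\|C_1\|_{op},\|C_2\|_{op}\lesssim\lambda$. Therefore
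\[
\|A(t)-A(0)\|_F\lesssim\lambda\sqrt\kappa\int_0^\infty R\,ds\lesssim\frac{e(0)}{\sqrt\kappa},
\]
which is the claim. \qed

\end{document}
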